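# I/O Lower Bounds for Random Sparse Neural Networks over All Equivalent Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a sparse feedforward neural network (FFNN) with $W$ connections and $o(W)$ neurons takes between $W$ and $(2+o(1))W$ transfers (*I/Os*) between fast and slow memory. One may hope to approach the lower end by replacing the network with one that suits the hardware better. We show that this fails for random sparse networks and small memories.

Consider fixed depth, width $n$, average degree $d\to\infty$ with $d=n^{o(1)}$, and fast memory of size $M\le\sqrt n$. For almost every sparsity pattern, every FFNN that computes the same function needs $(2-o(1))W$ I/Os when evaluated connection by connection. The replacement may have any depth, any real weights and any piecewise $C^1$ activations. The result holds for all nonzero weights if the original activations have nonvanishing derivatives, and with high probability for ReLU networks with Gaussian weights and zero biases.

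For one layer with bounded weights in the same regime, magnitude pruning gives the asymptotically best Jacobian error for each I/O budget. Finally, for one random layer with unencoded weights and $n/M\to\infty$, we prove a lower bound of $\big(2-\frac{\log d}{\log(n/M)}-o(1)\big)W$ against arbitrary twice continuously differentiable computation in fast memory.

## I. Introduction

Pruning removes arithmetic from a neural network, but it also removes locality. In a dense layer, a value brought into fast memory serves many connections. In a very sparse layer it may serve only one. Each connection then costs two **I/Os**: one for its weight and one for its operand.

Gleinig, Ben-Nun and Hoefler [1] showed that, up to terms linear in the number of neurons, an FFNN with $W$ connections needs at least $W$ I/Os and never more than $2W$. The upper bound comes from computing one neuron after another. They also pointed out that in machine learning the network itself is negotiable, and they characterized the architectures that attain their lower bound. This raises the question of what a change of architecture can actually gain.

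Bounds on the schedules of a given graph cannot answer this. A replacement network need not contain any neuron or connection of the original. It can mix values, transport the mixtures and cancel unwanted terms later. Its weights are real numbers, so there are infinitely many candidates even for one graph.

We study three questions: (1) *Given a sparse FFNN, what is the minimal number of I/Os over **all FFNNs that compute the same function**?* (2) *If an error is acceptable, what is the **best approximation** within a given I/O budget?* and (3) *Can **arbitrary computation in fast memory** substitute for I/Os?*

### A. Background and related work

*I/O-complexity.* We use the division of a computation into phases due to Hong and Kung [2], and we count computations in the spirit of Aggarwal and Vitter [3]. Bender et al. [4] determined the I/O-complexity of sparse matrix-vector multiplication up to constant factors. Greiner and Jacob [5] treated sparse-dense matrix products, where small dense subgraphs govern the cost. Both lower bounds are for semiring algorithms. Recent work on pebbling with partial sums [6] and on sparse matrix products [7] also fixes the operations to be performed. Our third result uses Abelson's idea [8] of bounding smooth communication by the rank of mixed second derivatives.

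*Structured replacements.* Dao et al. [9] represent any $n\times n$ matrix with $W\ge n$ nonzeros by butterfly factors with $O(W\log n)$ parameters. Such factorizations, and also low-rank and block-sparse ones, are among the replacements that we allow.

*Counting with real parameters.* Rónyai, Babai and Ganapathy [10] proved that $m$ polynomials of degree at most $\delta$ in $s$ variables have at most $\binom{m\delta+s}{s}$ zero patterns. For the $n^2$ entries of a Jacobian and $s=n^{1+o(1)}$, this allows each weight at least $(1-o(1))\log n$ bits. That is the address of a neuron, so the bound leaves open that weights could take the place of all expensive memory accesses.

We use their linear independence argument, but with products of minors. Products of entries underlie the lower bounds of Shoup and Smolensky [11] and Kumar and Volk [12], which deteriorate with depth. Minors have degree at most one in each weight at any depth, as follows from Lindström's lemma [13]. Golovnev, Regev and Weinstein [14] exploit sparsity in a related count of low-rank matrices. Our approximate version uses Alon's method of entrywise powers [15].

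### B. Contributions

Theorem 1 and Corollary 1 answer the first question for random networks of fixed depth with $d\to\infty$, $d=n^{o(1)}$ and $M\le\sqrt n$. If almost all connections are active on a bounded number of inputs, the simple schedule of [1] is asymptotically optimal among all schedules of all equivalent networks. The main tool is Lemma 2: a real weight contributes only $O(\log(D\log n))$ bits to the zero pattern of a $D$-sparse Jacobian. We are not aware of an earlier I/O bound with a sharp constant over all equivalent networks.

Theorem 2 answers the second question for one random layer with bounded weights, in the same regime, with error measured on the Jacobian. Theorem 3 addresses the third question for one random layer whose weights are stored unencoded. Proposition 1 shows that it is tight at a sequence of densities.

## II. Model and notations

An FFNN is a directed acyclic graph without parallel edges, with designated input and output neurons. Inputs have no incoming connections and are distinct from outputs. Every other neuron applies an activation function to its *preactivation*, a bias plus a weighted sum of its predecessors. Activations may differ between neurons. Each is $C^1$ outside a set of *breakpoints* that has no accumulation point.

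As in [1], a connection and a neuron value each occupy one word. Fast memory holds $M\ge3$ words and starts empty. Every connection must be used at a moment when it and the values of both its end neurons are in fast memory. A connection or a neuron (represented by its input value, bias, partial sum or final value) enters fast memory only through a read. Any order, eviction policy and recomputation are allowed. We write $\mathrm{I/Os}(\mathcal N,M)$ for the minimal number of reads and writes, and $\mathrm{rI/Os}(\mathcal N,M)$ for the minimal number of reads.

**Definition 1.** $\mathrm{I/Os}^*(\mathcal N,M)$ is the minimum of $\mathrm{I/Os}(\mathcal N',M)$ over all FFNNs $\mathcal N'$ that compute the same function as $\mathcal N$.

Our target networks have $L+1$ layers of $n$ neurons. A **mask** consists of $dn$ connections between each pair of consecutive layers, where $d$ is a positive integer, so $W=Ldn$. Computing one neuron after another uses at most $2W+2Ln$ I/Os [1]. *Almost every* mask means a $1-o(1)$ fraction as $n\to\infty$. A uniformly random mask contains $k$ given pairs with probability at most $(d/n)^k$.

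Logarithms are binary. We put
$$\Lambda=\lceil 6d\log n\rceil,\qquad \varepsilon=\frac{\log(d\log n)}{\log n},\qquad c(M)=\min\Big\{2,\frac{\log n}{\log M}\Big\}.$$
In Sections III and IV we assume $d=n^{o(1)}$, so $\varepsilon\to0$. Almost every mask has all in- and out-degrees at most $\Lambda$, because $\binom n\Lambda(d/n)^\Lambda\le n^{-6}$.

### A. How can we describe everything that an architecture can compute?

Let $H$ be the graph of an FFNN with $n$ inputs, $n$ outputs and $s$ connections. For $\theta\in\mathbb R^s$ define
$$J_H(\theta)_{ij}=\sum_{\text{paths from input }j\text{ to output }i}\ \prod_{e\in\text{path}}\theta_e .$$
We say that $H$ **realizes** these matrices. They are closed under scaling, since we can scale the connections that leave the inputs.

An input is **regular** if it has a neighborhood on which each preactivation either avoids its breakpoints or is constant. Regular inputs form a dense open set. This follows by induction along a topological order: for a continuous preactivation, the preimage of the breakpoints is closed, its boundary is nowhere dense, and the preactivation is locally constant on its interior.

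At a regular input, the *slope* of a neuron is the derivative of its activation, or $1$ at a breakpoint. In the latter case the preactivation has zero gradient. Slopes are continuous on the regular inputs. By the chain rule, the Jacobian of the network is $J_H(\theta)$, where $\theta_{uv}$ is the weight of $(u,v)$ times the slope of $v$.

An input-output path is **live** at a regular input if all its $\theta_e$ are nonzero. A connection is live if it lies on a live path.

## III. Bounds for all equivalent networks

**Theorem 1.** *Fix $L$ and $r$, and let $d\to\infty$ with $d=n^{o(1)}$. Almost every mask has the following property. Let $\mathcal N$ be any FFNN on this mask, and let $W^*$ of its connections be live at one or more of the regular inputs $x_1,\dots,x_r$. Then for every $3\le M\le n$ and every FFNN $\mathcal N'$ that agrees with $\mathcal N$ in neighborhoods of these inputs,*
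$$\mathrm{rI/Os}(\mathcal N',M)\ \ge\ c(M)\,W^*-O\big((\varepsilon+1/d)W\big).$$

Implied constants depend only on $L$ and $r$. The weights of $\mathcal N$ may depend on the mask, so they may be the result of training.

**Corollary 1.** *Fix $L$, and let $d\to\infty$, $d=n^{o(1)}$ and $3\le M\le\sqrt n$. Then $\mathrm{I/Os}^*(\mathcal N,M)=(2\pm o(1))W$ in both of the following cases.*

*(a) For almost every mask, whenever all weights are nonzero and the activations have nonzero derivative outside their breakpoints. Examples are the identity, sigmoid, tanh and leaky ReLU.*

*(b) With probability $1-o(1)$ for a random mask, ReLU activations, i.i.d. centered Gaussian weights and zero biases.*

The proof shows that a cheap equivalent network would let us guess too much of a random mask. We need four lemmas. The first is the reason why depth plays no role.

**Lemma 1.** *Every minor of $J_H(\theta)$ has degree at most one in each $\theta_e$. So does $\det(\mathrm{Id}+B^TJ_H(\theta))$ for every constant matrix $B$.*

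*Proof.* Let $e=(u,v)$. Let $q$ be the vector of path sums from the inputs to $u$, and $p$ the vector of path sums from $v$ to the outputs. By acyclicity, $J_H(\theta)=J_0+\theta_e\,pq^T$, where $J_0$, $p$ and $q$ do not involve $\theta_e$. A determinant is affine along a direction of rank at most one. ∎

The **pattern** of a matrix is the set of its nonzero positions. It is *$D$-sparse* if it has at most $D$ positions in each row and column. The next lemma says that one graph has few sparse patterns.

**Lemma 2.** *Let $n\ge2$ and $D\ge1$ be integers. The matrices realized by a graph with $s$ connections have at most $(202D^3\log n)^s$ distinct $D$-sparse patterns.*

*Proof.* For each such pattern $P$, fix $\theta_P$ such that $J=J_H(\theta_P)$ has pattern $P$. Put $q=\lceil200D^3\log n\rceil$. We first find nonsingular square submatrices $J[X_t,Y_t]$, $1\le t\le q$, with this property:

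(∗) For every $(i,j)\in P$ and every set $Z\not\ni j$ of at most $D$ columns, some $t$ has $i\in X_t$ and $Y_t\cap Z=\emptyset$.

Keep each row and column independently with probability $p=1/(6D)$. Take the nonzero entries of the kept submatrix that are alone in both their row and their column. Let $X$ and $Y$ be their rows and columns. Then $J[X,Y]$ has one nonzero in each row and column, so it is nonsingular. An empty determinant is $1$.

This choice serves $(i,j,Z)$ if row $i$ and column $j$ are kept, while $Z$, the other columns meeting row $i$ in $P$, and the other rows meeting column $j$ in $P$ are dropped. That happens with probability at least $p^2(1-3Dp)=1/(72D^2)$. There are at most $n^2(n+1)^D\le n^{4D}$ triples, and $e^{-q/(72D^2)}<n^{-4D}$. So some outcome of $q$ independent trials satisfies (∗).

Now define
$$f_P(\theta)=\prod_{t=1}^q\det J_H(\theta)[X_t,Y_t].$$
Then $f_P(\theta_P)\ne0$. Let $P'$ be another of the patterns, with $P\not\subseteq P'$. Choose $(i,j)\in P\setminus P'$, and let $Z$ be the set of columns that $P'$ uses in row $i$. By (∗), one of the submatrices has a zero row at $\theta_{P'}$. Hence $f_P(\theta_{P'})=0$.

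If we order the patterns by size, the matrix $(f_P(\theta_{P'}))$ is triangular with nonzero diagonal. The $f_P$ are therefore linearly independent. By Lemma 1 they have degree at most $q$ in each variable, so there are at most $(q+1)^s$ of them. ∎

The next lemma counts the graphs that can be evaluated cheaply. We discard isolated hidden neurons and identify graphs that differ only in the names of hidden neurons.

**Lemma 3.** *Let $M\le n$ and $Q\le2W$. Let $\mathcal H(Q,M)$ be the set of graphs of FFNNs with $n$ inputs, $n$ outputs and $\mathrm{rI/Os}\le Q$. Then*
$$\log|\mathcal H(Q,M)|\le\big(Q/c(M)+O(\varepsilon W)\big)\log n .$$

*Proof.* Fix the number $s\ge1$ of connections and the number $T$ of neuron reads, so that $s+T\le Q$. The neurons can be named from a set of size $Z=2n+2s$. We count the graphs in two ways, using $(ex/s)^s\le e^x$.

First, there are at most $\binom{Z^2}s\le Z^se^Z$ graphs. The logarithm of this is $s\log n+O(W\log\Lambda)$.

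Second, cut the computation into $p=\lceil T/M\rceil$ phases with at most $M$ neuron reads each. At most $2M$ neurons appear in fast memory during a phase. Those that are read can be chosen in at most $(eZ/M)^M$ ways. Those inherited from the previous phase can be chosen in at most $4^M$ ways. Both ends of every connection appear in a common phase, so the connections can then be chosen in at most $\binom{4M^2p}{s}\le M^se^{4Mp}$ ways. Since $Mp\le T+M$ and $M\log(n/M)\le n$, the logarithm of the product is at most
$$T\log(n/M)+s\log M+O(W\log\Lambda).$$

Put $\alpha=\log M/\log n$. Then
$$\min\{s,\ \alpha s+(1-\alpha)T\}\le\max\{\tfrac12,\alpha\}(s+T)\le Q/c(M),$$
where we use the first term if $s\le T$ and the second otherwise. Summing over the at most $(Q+1)^2$ pairs $(s,T)$ gives the claim. ∎

The last lemma limits how well a random mask can be guessed.

**Lemma 4.** *Let $\mathcal C$ be a family, independent of the mask, of sets of at most $n\Gamma$ pairs of neurons, where $\Gamma=\Lambda^{O(1)}$. Suppose $\log|\mathcal C|\le k\log n$ with $k=O(W)$. With probability at least $1-2^{-W}$, every set in $\mathcal C$ contains at most $k+O(\varepsilon W)$ connections of the mask.*

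*Proof.* A fixed set contains $m$ or more connections with probability at most
$$\frac{(n\Gamma)^m}{m!}\Big(\frac dn\Big)^m=\Big(\frac\Gamma n\Big)^m\frac{(dn)^m}{m!}\le\Big(\frac\Gamma n\Big)^me^W .$$
Take $m=\lceil(k\log n+3W)/\log(n/\Gamma)\rceil=k+O(\varepsilon W)$ and sum over $\mathcal C$. ∎

*Proof of Theorem 1.* Assume that all degrees of the mask are at most $\Lambda$, and put $D=\Lambda^L$. Every Jacobian of $\mathcal N$ then has a $D$-sparse pattern.

**Cancellation in $\mathcal N$ is rare.** Call an input neuron *clean* if the mask has at most one path from it to each output. The union of two distinct paths with the same ends has at most $2L$ edges, and at least as many edges as vertices. It has one of at most $2^L$ shapes. So the expected number of inputs that are not clean is at most $2^Ld^{2L}=n^{o(1)}$, and almost every mask has at most $\sqrt n$ of them. At most $\sqrt n\,LD\le n$ connections are reachable from these inputs.

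**The guesses.** Fix $M\le n$ and $Q\le2W$. Choose $H\in\mathcal H(Q,M)$ and, for each $t\le r$:

- a $D$-sparse pattern $P_t$ of a matrix realized by $H$;
- a partial map $h_t$ from the $(L+1)n$ target neurons to the inputs, taking each value at most $(L+1)D$ times.

These data define the set of pairs $(u,v)$ for which, for some $t$ and some output $i$, both $(i,h_t(u))$ and $(i,h_t(v))$ lie in $P_t$. This set has at most $r(L+1)^2D^4n$ elements. Let $\mathcal C$ be the family of all such sets. It does not depend on the mask.

There are at most $(n+1)^{r(L+1)n}$ choices for the maps. With Lemmas 2 and 3 this gives
$$\log|\mathcal C|\le\big(Q/c(M)+O(\varepsilon W+n)\big)\log n.$$
Apply Lemma 4 and take a union bound over $Q$ and $M$. For almost every mask, each such set contains at most
$$Q/c(M)+O(\varepsilon W+n)\tag{1}$$
connections.

**An equivalent network yields a good guess.** Let $Q=\mathrm{rI/Os}(\mathcal N',M)$. If $Q>2W$ there is nothing to prove. Move each $x_t$ slightly, so that it is regular for both networks and all live paths stay live. The two Jacobians at $x_t$ coincide. Their pattern $P_t$ is thus $D$-sparse and belongs to a matrix realized by the graph of $\mathcal N'$.

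If a neuron $v$ lies on a path that is live at $x_t$ and starts at a clean input, let $h_t(v)$ be one such input. Each input reaches at most $(L+1)D$ neurons, so $h_t$ is admissible.

Let $(u,v)$ lie on such a path, ending at output $i$. Joining path segments gives live paths to $i$ from both $h_t(u)$ and $h_t(v)$. These inputs are clean, so each of the two Jacobian entries is a single nonzero product. Hence $(u,v)$ belongs to the guess.

The guess therefore contains at least $W^*-n$ connections. Comparing with (1) proves the theorem. ∎

*Proof of Corollary 1.* The upper bound is $2W+2Ln$, and $c(M)=2$. In case (a), every input-output path is live at every regular input. Extend a connection greedily in both directions. Each step fails with probability at most $(1-1/n)^{dn}\le e^{-d}$. By Markov's inequality, $W^*=(1-o(1))W$ for almost every mask. Case (b) is proved in the Appendix. ∎

## IV. Pruning: Adapting the function to the I/O budget

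We now allow errors and consider one layer $x\mapsto Ax$. Let $A_k$ keep the $\lfloor k\rfloor$ entries of $A$ of largest absolute value, with $A_k=A$ for $k\ge W$. This magnitude-pruned layer can be evaluated with at most $2k+2n$ I/Os.

**Theorem 2.** *There is a constant $C$ such that for $L=1$ and $d=n^{o(1)}$, almost every mask has the following property. Let $A$ be any matrix on the mask with entries in $[-1,1]$, and let $3\le M\le n$. Let $J$ be the Jacobian, at a regular input, of any FFNN $\mathcal N'$ with $n$ inputs and $n$ outputs. Then*
$$\|A-J\|_F\ \ge\ \|A-A_k\|_F-\frac{\sqrt W}{d\log n},\qquad k=\frac{\mathrm{rI/Os}(\mathcal N',M)}{c(M)}+C\varepsilon W .$$

For example, let $d\to\infty$ and $M\le\sqrt n$, and let the weights be $\pm1$. For fixed $\eta\in[0,1]$, achieving $\|A-J\|_F^2\le\eta\|A\|_F^2$ takes $(2-2\eta\pm o(1))W$ I/Os. If $\mathcal N'$ computes a linear map, $\|A-J\|_F^2$ is its mean squared error on standard Gaussian inputs.

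We need a robust version of Lemma 2. For an $n\times n$ matrix $B$, put
$$U_B=\begin{pmatrix}\mathrm{Id}\\B\end{pmatrix}(\mathrm{Id}+B^TB)^{-1/2},\qquad \Pi_B=U_BU_B^T,\qquad \Phi(B)=B(\mathrm{Id}+B^TB)^{-1}.$$
Thus $\Pi_B$ is the orthogonal projection onto the graph of $B$. Define the metric $\rho$ by
$$\rho(B,B')^2=\tfrac12\|\Pi_B-\Pi_{B'}\|_F^2=n-\|U_B^TU_{B'}\|_F^2=\|(\mathrm{Id}-\Pi_B)U_{B'}\|_F^2 .$$
It satisfies
$$\|\Phi(B)-\Phi(B')\|_F\le\rho(B,B')\le\|B-B'\|_F .\tag{2}$$
The first inequality holds because $\Phi(B)$ and its transpose are the off-diagonal blocks of $\Pi_B$. The second follows from $(\mathrm{Id}-\Pi_B)\binom{\mathrm{Id}}{B'}=(\mathrm{Id}-\Pi_B)\binom{0}{B'-B}$.

**Lemma 5.** *Let $H$ have at most $s$ connections, where $s\ge1$, and let $t\ge1$. The matrices realized by $H$ are covered by at most $(4t)^{2s}$ balls of $\rho$-radius $\sqrt{s/t}$.*

*Proof.* It suffices to bound the size of a family $B_1,\dots,B_m$ of realized matrices with pairwise $\rho^2>s/t$. Put $q=\lfloor8t^2\rfloor-1\ge6t^2$, and consider the symmetric matrix
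$$G_{ab}=\det(U_{B_a}^TU_{B_b})^q .$$
Its diagonal entries are $1$. Applying $\sigma^2\le e^{\sigma^2-1}$ to the singular values of $U_{B_a}^TU_{B_b}$ gives $G_{ab}^2\le e^{-qs/t}$ for $a\neq b$.

Up to scaling of rows and columns, $G_{ab}=\det(\mathrm{Id}+B_a^TB_b)^q$. By Lemma 1, each row of this matrix lists the values at $m$ fixed points of a polynomial with degree at most $q$ in each variable. Hence $\operatorname{rank}G\le\Delta:=(8t^2)^s$, and
$$m^2=(\operatorname{tr}G)^2\le\Delta\|G\|_F^2\le\Delta m+\Delta m^2e^{-qs/t}.$$
Since $e^{qs/t}\ge e^{6ts}\ge(16t^2)^s\ge2\Delta$, we obtain $m\le2\Delta\le(4t)^{2s}$. ∎

*Proof of Theorem 2.* We may assume that $Q=\mathrm{rI/Os}(\mathcal N',M)\le2W$ and that all degrees of the mask are at most $\Lambda$. Put $K=\Lambda^2$.

For every $H\in\mathcal H(Q,M)$, apply Lemma 5 with $s=2W$ and $t=2\Lambda^6$. For every center $B$, let the guess be the set of positions where $K\Phi(B)$ has absolute value at least $1/\Lambda$. The singular values of $\Phi(B)$ are at most $1/2$, so a guess has at most $n\Lambda^6$ positions. Apply Lemmas 3 and 4 and take a union bound over $Q$ and $M$. For almost every mask and a suitable $C$, each guess contains at most $k$ connections.

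The matrix $J/K$ is realized by the graph of $\mathcal N'$. Choose a center $B$ with $\rho(J/K,B)\le\sqrt W/\Lambda^3$. Restricting to the positions of the mask outside its guess gives
$$\|A-K\Phi(B)\|_F\ge\|A-A_k\|_F-\sqrt W/\Lambda .$$

Every singular value $\sigma$ of $A$ is at most $\Lambda$. Passing to $K\Phi(A/K)$ keeps the singular vectors and changes $\sigma$ by at most $\sigma^3/K^2\le\sigma/\Lambda^2$. With (2) and the triangle inequality,
$$\|A-K\Phi(B)\|_F\le\sqrt W/\Lambda^2+\|A-J\|_F+\sqrt W/\Lambda .$$
The two estimates prove the theorem, since $3/\Lambda\le1/(d\log n)$. ∎

## V. Free computation: Adapting the algorithm to the mask

So far, every coefficient used in a computation had to be read. We now keep the stored weights as they are and drop the requirement of working connection by connection.

A **free strategy** for a one-layer mask is a sequence of reads, writes and applications of arbitrary $C^2$ maps to the $M$ real words in fast memory. The sequence and the maps may depend on the mask. Initially each weight and each input occupies its own word of slow memory, and all other words are constants. The strategy must leave $Ax$ in slow memory for all weights and inputs in some nonempty open set. Algorithms that branch on the data are covered whenever one branch is taken on an open set.

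**Theorem 3.** *Let $L=1$, $n/M\to\infty$ and $1\le d\le n/M$. For almost every mask, the number of I/Os of every free strategy is at least*
$$\Big(2-\frac{\log d}{\log(n/M)}-o(1)\Big)W .$$

The *rank* of a connected set of connections is the number of neurons that it touches, minus one. The next lemma extracts a partition of the mask from any free strategy.

**Lemma 6.** *Suppose that a free strategy uses $W+X$ I/Os, and let $R\ge1$ be an integer. Then the mask can be partitioned into connected sets of rank at most $R+2M$ whose ranks sum to at most $X(1+2M/R)+2M$.*

*Proof.* We may assume that writes go to fresh words. Every weight is read. Let $m$ weights be read more than once, and make each of them a part of rank one. Call an I/O *extra* if it is not a read of an original weight. There are $X'\le X-m$ extra I/Os. Cut the strategy into at most $X'/R+1$ phases with at most $R$ extra I/Os each.

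Consider a phase with $a$ extra reads and $b$ writes. Let $F$ be the set of connections whose only read lies in this phase. Fix a base point in the open set with all $x_j\ne0$, and freeze the weights outside $F$.

Apart from $w_F$ and constants, the phase receives a vector $z(x)$ of at most $M+a$ words from the earlier computation. It passes on a vector $g(w_F,z)$ of at most $M+b$ words. Hence, near the base point,
$$Ax=h\big(g(w_F,z(x)),x\big)$$
for $C^2$ maps $z$, $g$ and $h$. Regard $\omega\in\mathbb R^F$ as an $n\times n$ matrix. Differentiating in direction $\omega$ gives
$$\omega x=\partial_gh\cdot\partial_\omega g .$$

The directions with $\partial_\omega g=0$ at the base point form a subspace of codimension at most $M+b$. For these, $\omega x=0$ at the base point, and differentiating the last identity in $x$ gives
$$\omega=\partial_gh\cdot\partial_z\partial_\omega g\cdot\partial_xz .$$
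So the rows of $\omega$ lie in the row space of $\partial_xz$, which has dimension at most $M+a$.

It follows that the linear map $\omega\mapsto(\omega x,\mathbf 1^T\omega)$ on $\mathbb R^F$ has rank at most $a+b+2M$. After rescaling coordinates by the nonzero numbers $x_j$, its matrix is the incidence matrix of the bipartite graph $F$. The rank of that matrix is the sum of the ranks of the components of $F$.

Take these components as parts. Over all phases, the ranks sum to at most $m+X'+2M(X'/R+1)$. ∎

*Proof of Theorem 3.* Put $R=\lceil M\log(n/M)\rceil$ and $R'=R+2M$, so that $R'<n$ for large $n$. We count the masks that have a partition into connected parts of rank at most $R'$ and total rank at most $Y$.

Root each part at one of its inputs, and list the parts in order of their roots. Their sizes $f_i$ can be chosen in at most $2^W$ ways, their ranks $k_i\le f_i$ in at most $2^W$ ways, and the sorted list of roots in at most $2^{n+W}$ ways. Given its root, the number of choices for a part of size $f$ and rank $k$ is at most
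$$\binom{2n}{k}\binom{k^2}{f}\le\Big(\frac{2en}k\Big)^k(ek)^f\le16^f\,n^k\,R'^{\,f-k}.$$
So there are at most $2^{8W}R'^{\,W}(n/R')^Y$ such masks.

The total number of masks is $\binom{n^2}W\ge(n/d)^W$. For all but a $2^{-W}$ fraction of them, every such partition therefore has total rank at least
$$W\Big(1-\frac{\log d+9}{\log(n/R')}\Big).$$
Lemma 6 now gives the claim, because $2M/R=o(1)$, $2M=o(W)$ and $\log(n/R')=(1-o(1))\log(n/M)$. ∎

The following proposition shows that ordinary schedules attain Theorem 3 at the densities $d=(n/M)^{1-1/j+o(1)}$ that meet its hypothesis. It extracts dense subgraphs greedily, in the manner of [5].

**Proposition 1.** *Fix an integer $j\ge1$. Suppose $M\ge j+2$, $n/M\to\infty$ and $d/(n/M)^{1-1/j}\to\infty$. Then every layer with $W=dn$ connections can be evaluated with at most $(1+1/j+o(1))W$ I/Os.*

*Proof.* Fix a small $\eta>0$, and put $m=M-2$ and $g=\lfloor\eta d\rfloor$. While at least $2\eta W$ connections remain, they contain $n$ disjoint groups of $g$ connections, each group sharing an input. Split each group into $j$ subgroups of size at least $\lfloor g/j\rfloor$.

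Draw $j$ batches of $\lfloor m/j\rfloor$ independent random outputs. Call a group *hit* if, for every $i$, batch $i$ contains an output of subgroup $i$. This has probability $\Omega(\min\{1,gm/n\}^j)$. By the hypotheses, some choice of batches hits $\omega(m)$ groups.

Read the partial sums of the chosen outputs. For each hit group, read its input and use $j$ of its connections. Then write the partial sums back. This costs $1+1/j+o(1)$ I/Os per connection used.

When fewer than $2\eta W$ connections remain, finish output by output with at most $4\eta W+2n$ I/Os. Since $\eta$ is arbitrary, the claim follows. ∎

## VI. Discussion

### A. Larger memories and denser networks

For $M=n^\alpha$ with fixed $1/2<\alpha<1$, Theorem 1 gives $(1/\alpha-o(1))W$ for the networks of Corollary 1. This rules out reaching $W$, but we do not know whether the constant $2$ persists. The theorem does not cover $d=n^{\Omega(1)}$. Its error term decays slowly, so it makes no numerical prediction at the sizes tested in [1].

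### B. Combining the two freedoms

Theorems 1 and 2 allow new weights but charge for each connection. Theorem 3 makes computation free but assumes unencoded weights. We prove no bound for algorithms that both re-encode the weights and compute for free.

### C. Approximation in value

Theorem 2 measures error on the Jacobian. It does not cover nonlinear networks whose values are close to the target while their derivatives are not.

## VII. Conclusions

For the random sparse networks of Corollary 1 and $M\le\sqrt n$, two I/Os per connection is the cost of the function itself, whichever FFNN is used to compute it. A read from slow memory can select among all neurons. A connection inside fast memory selects among only $M$ of them, and its real weight adds only $o(\log n)$ bits to a sparse pattern. In this regime, locality has to be built in when the mask is chosen, because no equivalent network can recover it afterwards.

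## Appendix: Live connections in random ReLU networks

We prove Corollary 1(b). Positive scaling does not affect which connections are live, so let the weights have variance $2/d$. Fix $r$, and draw $x_1,\dots,x_r$ with independent $N(0,1/2)$ coordinates. Let $a_v,z_v\in\mathbb R^r$ collect the values and preactivations of neuron $v$. Given the mask and the earlier layers, the $z_v$ of one layer are independent centered Gaussians with covariances
$$\Sigma_v=\frac2d\sum_{u\to v}a_ua_u^T .$$

We use the covariance recursion of [16]. Put $\Psi(\Sigma)=2\,\mathbb E[z_+z_+^T]$ for $z\sim N(0,\Sigma)$. This map is continuous and has linear growth. Let $K_1=\mathrm{Id}$ and $K_{\ell+1}=\Psi(K_\ell)$. By induction and strict Cauchy–Schwarz, $K_\ell$ has unit diagonal and a common off-diagonal entry $\gamma_\ell\in[0,1)$ that does not depend on $r$.

**The covariances converge.** We claim that $\Sigma_v\to K_\ell$ in $L^2$ for $v$ in layer $\ell$. The in-degree $\deg v$ has mean $d$ and variance at most $d$, so the case $\ell=1$ is the law of large numbers.

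Let $v$ be in layer $\ell+1$. Given the mask and the layers before $\ell$, the summands $2a_ua_u^T$ are independent, with means $\Psi(\Sigma_u)$ and second moments $O(\|\Sigma_u\|^2)$. The predecessors of $v$ are chosen independently of the $\Sigma_u$. Hence
$$\mathbb E\Big\|\Sigma_v-\frac{\deg v}{d}K_{\ell+1}\Big\|^2\le O(1/d)\,\mathbb E\|\Sigma_u\|^2+O(1)\,\mathbb E\|\Psi(\Sigma_u)-K_{\ell+1}\|^2\to0 .$$

**Both ends of a connection are positive at some input.** Take a uniformly random connection $(u,v)$ into layer $\ell\ge2$. This weights neurons by their degree divided by $d$, which is bounded in $L^2$. So the covariances still converge in probability, and $(z_u,z_v)$ converges in law to independent Gaussians with covariances $K_{\ell-1}$ and $K_\ell$.

Each limit has the form $(\sqrt\gamma\,g+\sqrt{1-\gamma}\,g_t)_{t\le r}$ with independent standard Gaussians $g,g_t$. Given the two common terms $g$, the events that both $t$-th coordinates are positive are independent and have the same positive probability. The probability that none occurs is therefore at most some $q_r$, where $q_r\to0$ as $r\to\infty$. For $\ell=1$ the same holds with a condition on $v$ alone.

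**Such a connection is live.** Suppose the event occurs at $x_t$. Since the biases vanish, every positive neuron has a predecessor with nonzero value, so the connection extends back to an input. Each successor of a positive neuron is positive with conditional probability $1/2$, independently, and out-degrees tend to infinity in probability. So the connection also extends to an output, except with probability $o(1)$.

All non-input neurons on the resulting path have positive preactivation. By continuity, this survives moving the $x_t$ to nearby regular inputs. Thus
$$\mathbb E[W-W^*]\le(q_r+o(1))W.$$
Markov's inequality and Theorem 1, applied with arbitrarily large fixed $r$, complete the proof. ∎
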